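# A Coherence–Query Trade-off for Hybrid Quantum Sampling from Finite-Sum Gibbs Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of quantum variance reduction depends on the length of its quantum circuits. The target is $\pi\propto e^{-f}$ on $\mathbb R^d$, where $f=\frac1n\sum_i f_i$ has $L$-smooth components and $\pi$ has log-Sobolev constant $\alpha$. Put $\kappa=L/\alpha$. We consider *hybrid samplers*. These choose their query points classically, may query any component classically, and may run quantum circuits that make at most $D\le n$ queries to a fresh random minibatch of any size.

For $n,d\gtrsim\log^2(n\kappa)$, we prove that every hybrid sampler needs $\tilde\Omega(n+\kappa\sqrt{n/D})$ queries to reach total variation error $1/4$. We also give one that uses $\tilde O(n+\kappa\sqrt{nd/D})$ queries, with polylogarithmic dependence on the accuracy and the initial divergence. The bounds match in polylogarithmic dimension. Within this model, and for $d\le n^{2/3}$, the factor $n^{1/3}$ of quantum SVRG Langevin Monte Carlo is optimal for circuits of the length that method needs.

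## 1 Introduction

Bayesian inference and statistical physics both require samples from a Gibbs distribution

$$\pi(\mathbf x)\propto e^{-f(\mathbf x)},\qquad f=\frac1n\sum_{i=1}^n f_i .$$

When $n$ is large, the natural cost is the number of component gradients evaluated. Variance-reduced samplers lower this cost by computing a full gradient occasionally and estimating gradient differences in between.

Anonymous (n.d.), hereafter the *source paper*, estimates these differences by quantum mean estimation. The same algorithm, QSVRG-LMC, appears in Ozgul et al. (2025). A subroutine with $\tilde O(\sqrt d\,b)$ queries reduces the variance by a factor $b^2$. Taking $b=n^{1/3}$ lowers the amortized cost of a Langevin step from $n^{1/2}$ to $n^{1/3}$, up to factors of $d$. The iterates remain classical, so coherence is needed only during a subroutine.

We ask whether the exponent $1/3$ can be improved. The answer depends on the number $D$ of queries that one circuit may make. For hybrid samplers (Definition 2.1) under a log-Sobolev inequality, in polylogarithmic dimension and with $n,d\gtrsim\log^2(n\kappa)$, the optimal cost is

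$$\tilde\Theta\big(n+\kappa\sqrt{n/D}\big).$$

The factor multiplying $\kappa$ is $n^{1/2}$ at $D=1$, it is $n^{1/3}$ at $D=n^{1/3}$, and it disappears at $D=n$. Thus the source paper's dependence on $\kappa$ and on the accuracy can be improved with circuits of the same length, while lowering its exponent $1/3$ requires polynomially longer circuits.

The lower bound faces three obstacles.

1. Classical queries determine a finite sum exactly at cost $n$, so depth bounds for a black-box amplitude do not apply. We must show that a sum of $n$ signs stays uncertain at scale $\sqrt{n/D}$, below its standard deviation, until $\Omega(n)$ queries have been made.
2. Successive circuits examine the same data and can select which components they learn about. They cannot be treated as independent experiments on an unknown mean.
3. One estimation problem costs at most $n$. The potential must force about $\kappa/\sqrt{nD}$ such problems to be solved in order, using few dimensions and keeping the log-Sobolev inequality.

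For the first two, we show that a $q$-query circuit exposes at most $q$ components and creates total pairwise interaction $O(q^2)$ among the others. These interactions add up over adaptive circuits. For the third, we store a chain of hidden vectors in logarithmically many reusable registers.

**Table 1:** Query bounds under a log-Sobolev inequality, up to logarithms. The lower bounds are for constant error and $n,d\gtrsim\log^2(n\kappa)$.

| Result | Model | Metric | Queries |
|---|---|---|---|
| Kinoshita & Suzuki (2022) | classical | KL | $\le\kappa^2(n+d\sqrt n/\epsilon)$ |
| Chen et al. (2026) | classical | TV | $\le n+\kappa(\sqrt{nd}+n^{2/3}d^{1/3})$ |
| QSVRG-LMC (see Remark 3.3) | hybrid, $D\approx\sqrt d\,n^{1/3}$ | KL | $\le\kappa^2(n\sqrt d+d^{3/2}n^{1/3}/\epsilon)$ |
| Zhou & Suzuki (2026) | classical | TV | $\ge\kappa$ |
| Theorem 4.5 | hybrid, $D\le n$ | TV | $\ge n+\kappa\sqrt{n/D}$ |
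| Theorem 4.6 | hybrid, $D\le n$ | TV | $\le n+\kappa\sqrt{nd/D}$ |

We count queries only. The lower bound does not cover circuits that address the $n$ components directly in superposition, or that query arbitrary superpositions of positions. Our hard potentials are nonconvex, so the trade-off is not claimed under strong convexity. In high dimension our two bounds differ by a factor of at most $\tilde O(\sqrt d)$.

## 2 Related Work

Lee et al. (2021) and Chen et al. (2026) give high-accuracy classical samplers for finite sums. Together they reach $\tilde O(n+\kappa\sqrt{nd})$ queries for strongly convex potentials. The entry of Chen et al. in Table 1 assumes initial Rényi divergence $\tilde O(d)$. The closest sampling lower bound is the classical $\Omega(\kappa)$ bound of Zhou & Suzuki (2026), which hides mass in spherical caps and has no finite-sum structure. Olivucci et al. (2026) separate quantum from classical Gibbs sampling on the torus in terms of a barrier height.

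In optimization, Yue et al. (2023) and Bai et al. (2024) prove classical lower bounds under the Polyak–Łojasiewicz (PL) condition. The latter obtain $\Omega(n+\kappa\sqrt n)$ for linear-span methods in high dimension, under mean-squared smoothness. Zhang et al. (2024) give quantum bounds for finite-sum optimization with unlimited coherence.

For amplitude estimation to error $\epsilon$ with $D\le1/\epsilon$ coherent queries, the optimal cost is $\Theta(1/(D\epsilon^2))$ (Ambainis et al., 2026; see also Giurgica-Tiron et al., 2022). Lemma 4.3 is a counterpart for a finite data set that can also be read classically. We know of no earlier lower bound for finite-sum sampling that depends on coherence.

Several ingredients are borrowed. The counting proof uses the compressed oracle of Zhandry (2019) and an approximate form of the cut-and-paste property (Bar-Yossef et al., 2004). It is motivated by the relation between spin squeezing and entanglement depth (Sørensen & Mølmer, 2001). The potential follows the principle of noisy chains (Arjevani et al., 2023) and reuses registers as in Bennett (1989). Passing from PL to log-Sobolev at low temperature is due to Chewi & Stromme (2024); we prove the quantitative version we need. The algorithm combines nested variance reduction (Zhou et al., 2018), dyadic partial sums (Dwork et al., 2010), and the use of gradient noise as thermal noise (Ahn et al., 2012).

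### 2.1 Preliminaries

**Notation:** $C$ denotes an absolute constant whose value may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $n,d,\kappa,1/\epsilon$ and the initial divergence. For $a\in\{\pm1\}^n$, the string $a^i$ has sign $i$ flipped, and $a^{ii'}$ has signs $i$ and $i'$ flipped.

**Quantum computation:** We use the following model.

**Definition 2.1 (Hybrid Sampler).** A *hybrid algorithm with coherence $D$* is a classical randomized algorithm that adaptively makes calls of two kinds.

- A *classical call* names $i$ and $\mathbf x$ and returns $f_i(\mathbf x)$ and $\nabla f_i(\mathbf x)$. It costs $1$.
- A *quantum call* names a circuit with $q\le D$ queries, a list of at most $q$ points, and any integer $M$. A fresh minibatch $\iota\in[n]^M$ is drawn uniformly. For listed points $\mathbf x$ and addresses $\omega\in[M]$, a query acts as
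$$|\mathbf x\rangle|\omega\rangle|z\rangle\mapsto|\mathbf x\rangle|\omega\rangle\,|z\oplus(\iota_\omega,\nabla f_{\iota_\omega}(\mathbf x))\rangle,$$
with gradients encoded to any chosen precision. The circuit is then measured completely. The call costs $q$.

A *hybrid sampler* is such an algorithm whose output is a point of $\mathbb R^d$.

Every classical algorithm is a hybrid algorithm. A circuit sees the sampled indices and may depend on everything learned earlier.

**Metrics:** TV, KL and FI denote total variation distance, Kullback–Leibler divergence and relative Fisher information.

## 3 Background

### 3.1 Langevin Dynamics and Functional Inequalities

Suppose $f$ is $L$-smooth and $\pi$ has log-Sobolev constant $\alpha$. Every law $\mu$ satisfies

$$\mathbb E_\mu\|\nabla f\|^2\le 4L^2\,\mathrm{KL}(\mu\|\pi)/\alpha+2dL. \tag{1}$$

Let $d\mathbf x_s=-\mathbf g\,ds+\sqrt2\,d\mathbf B_s$ for $s\ge t$, where $(\mathbf x_t,\mathbf g)$ is independent of the later Brownian increments. The law $\mu_s$ of $\mathbf x_s$ satisfies

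$$\tfrac{d}{ds}\mathrm{KL}(\mu_s\|\pi)\le-\tfrac{3\alpha}2\mathrm{KL}(\mu_s\|\pi)+\mathbb E\|\mathbf g-\nabla f(\mathbf x_s)\|^2. \tag{2}$$

Both facts come from Vempala & Wibisono (2019). For random $\mathbf g$, see also Eqs. (39)–(41) of the source paper.

We use three standard inequalities (Bakry et al., 2014).

- *Bakry–Émery.* If $\nabla^2V\succeq I/\Gamma$ on a ball, then the law proportional to $e^{-V}$ on that ball satisfies $\mathrm{Ent}(g^2)\le2\Gamma\,\mathbb E\|\nabla g\|^2$ and $\mathrm{Var}(g)\le\Gamma\,\mathbb E\|\nabla g\|^2$.
- *Euclidean log-Sobolev.* If $\int k^2\,d\mathbf x=1$, then $\int k^2\log k^2\,d\mathbf x\le\int\|\nabla k\|^2d\mathbf x$.
- *Rothaus.* For every constant $c$, $\mathrm{Ent}((g+c)^2)\le\mathrm{Ent}(g^2)+2\,\mathbb Eg^2$.

### 3.2 Quantum Mean Estimation

**Lemma 3.1 (Gilyén et al., 2019).** *Suppose a unitary, controlled on $z$, prepares a flag qubit that equals $1$ with probability $P(z)$. Then $|z\rangle\mapsto e^{iP(z)}|z\rangle$ can be implemented to error $\epsilon'$ with $O(\log(1/\epsilon'))$ uses of the unitary and its inverse.*

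The next lemma is proved in Appendix D. Its quantum part is the Fourier method of Jordan (2005) and Cornelissen et al. (2022) with a Gaussian window. Its classical part is the rejection sampler of Chen et al. (2026).

**Lemma 3.2 (Gaussian Mean Estimation).** *Let each $\nabla f_i$ be $L$-Lipschitz, let $v>0$ and $\epsilon'\in(0,\frac12)$, and put $\rho=L\|\mathbf x-\mathbf x'\|/\sqrt v$. A hybrid algorithm with coherence $D$ can sample $\mathcal N(\nabla f(\mathbf x)-\nabla f(\mathbf x'),vI)$ to TV error $\epsilon'$ at expected cost*
$$(\rho+\rho^2/D)\,\mathrm{polylog}\big((2+\rho)/\epsilon'\big).$$

**Remark 3.3.** QSVRG-LMC uses quantum queries only to estimate a gradient difference with variance $L^2\|\mathbf x-\mathbf x'\|^2/b^2$. Its estimator (Sidford & Zhang, 2023) accepts a sampling oracle with arbitrary garbage, so it can be run on a very large minibatch. The debiasing step of that estimator occasionally uses longer circuits. Lemma 3.2 with $\rho=\sqrt d\,b$ avoids this, at an inverse-polynomial TV error. With this substitution, QSVRG-LMC is a hybrid sampler with coherence $\tilde O(\sqrt d\,b)$.

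## 4 Limits of Quantum Speedups for Finite-Sum Sampling

We keep the assumptions of Theorem 4.9 in the source paper.

**Assumption 4.1 (Smooth Components).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2 (Log-Sobolev Inequality).** Every law $\mu$ satisfies $\mathrm{KL}(\mu\|\pi)\le\frac1{2\alpha}\mathrm{FI}(\mu\|\pi)$.

### 4.1 Lower Bound via a Chain of Counting Problems

The *counting problem* has parameters $p$ and $w$. Fix disjoint groups $I_1,\dots,I_p\subseteq[n]$ of size $r=\lfloor n/p\rfloor$. Draw $a\in\{\pm1\}^n$ uniformly. Independently draw $\nu_1,\dots,\nu_p$ with density proportional to $(1-t^2)^4$ on $[-1,1]$. Set

$$S_j=\sum_{i\in I_j}a_i,\qquad Z_j=S_j+w\nu_j,\qquad \mathbf u=(\nu_1,\dots,\nu_p)/\sqrt p .$$

The algorithm is given $Z$ and must approximate the *key* $\mathbf u$. It makes calls as in Definition 2.1, where component $i$ returns any known function of $(i,a_i)$.

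**Lemma 4.3 (Counting Lemma).** *There are absolute constants $\delta,c_0\in(0,\frac1{24})$ with the following property. Suppose*
$$1/c_0\le w\le\sqrt{n/p},\qquad Q\le c_0n,\qquad QD\le \frac{n^2}{w^2\sqrt p}.$$
*Let a hybrid algorithm with coherence $D$ and cost at most $Q$ output at most $2^p$ vectors. The probability that one of them is within $\delta$ of $\mathbf u$ is at most $1/2$.*

The next lemma arranges $K$ keys in a chain. Each key comes with a *hint*, which is visible only at points that use the preceding key or a later one.

**Lemma 4.4 (Chain Potential).** *Let $H\ge1$, $K=2^{H+1}-1$ and $d\ge1+2(H+1)p$. There are linear maps $Y_1,\dots,Y_K:\mathbb R^d\to\mathbb R^p$ and functions $V(\mathbf x;\mathbf u,\boldsymbol\xi)$ on $\mathbb R^d$, indexed by keys $\mathbf u_k$ in the unit ball of $\mathbb R^p$ and hints $\boldsymbol\xi_k\in\mathbb R^p$, with the properties below. Say that $\mathbf x$ touches key $k$ if $\|Y_k\mathbf x-\mathbf u_k\|<\delta$.*

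1. *$V$ is affine in $\boldsymbol\xi$. If $m\ge1$ and all $\|\boldsymbol\xi_k\|\le m$, then $\nabla V$ is $CH^4m$-Lipschitz.*
2. *The law proportional to $e^{-V(\cdot;\mathbf u,\mathbf u)}$ has log-Sobolev constant at least $1/(CH^9K)$. A sample from it touches key $K$ with probability at least $0.9$. Also $\|\nabla V(0;\mathbf u,\mathbf u)\|\le(Kd)^C$.*
3. *For each $k$ there is a function $V^{(k)}$ that depends only on $\mathbf u_1,\dots,\mathbf u_{k-1}$ and $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$. It has the same value and gradient as $V$ at every point that touches none of the keys $k,\dots,K$.*

These lemmas are proved in Appendices A and B. They give our main result.

**Theorem 4.5 (Main Lower Bound).** *Let $\kappa=L/\alpha\ge1$ and $\Lambda=\log(2n\kappa)$. Suppose $n,d\ge C\Lambda^2$ and $1\le D\le n$, and put*
$$b=\max\{1,\;D/\sqrt d,\;D^2/n\}\le D .$$
*Consider a hybrid sampler with coherence $D$ that has TV error at most $1/4$ on every $n$-term sum satisfying Assumptions 4.1 and 4.2 and $\mathrm{KL}(\mathcal N(0,I/L)\|\pi)\le(nd\kappa)^C$. On some such sum, its expected cost is at least*
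$$\frac1C\left(n+\frac{\kappa\sqrt{n/b}}{\Lambda^{15}}\right).$$

The proof is in Appendix C. Component $i$ receives a hint of norm $m\approx\sqrt{nb}$ that encodes $a_i$, and the hints average to the key. This leaves room for $K\approx\kappa/m$ keys, and each key costs about $n$ queries.

### 4.2 Upper Bound via Langevin Monte Carlo

Algorithm 1 estimates gradient differences over dyadic time intervals. The estimation errors are Gaussian with known covariance, so we subtract part of that covariance from the injected noise.

---

**Algorithm 1** Tree-LMC (one phase)

**input** Point $\mathbf x_0$, divergence bound $\Delta$, depth $J$, and number of epochs $N\le2^J$, a power of two.

1. Put $\eta=2^{-J}/\alpha$. Let $\mathcal I$ consist of the dyadic subintervals $I$ of $[0,1/\alpha)$ that are right halves of their parents and satisfy $\eta\le|I|<1/(\alpha N)$.
2. Draw centered Gaussian vectors $\boldsymbol\zeta_t$, one for each grid time $t=0,\eta,\dots,1/\alpha-\eta$. The $d$ coordinates are independent, and each has covariance over time
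$$2\eta\,\mathrm{Id}-\eta^2\sum_{I\in\mathcal I}\frac{\mathbf 1_I\mathbf 1_I^\top}{J|I|}.$$
3. For each grid time $t$ in order:
   - If $t$ is a multiple of $1/(\alpha N)$, compute $\tilde{\mathbf g}=\nabla f(\mathbf x_t)$.
   - Otherwise let $I=[t,t+\tau)$ be the member of $\mathcal I$ that starts at $t$. Use Lemma 3.2 to draw
$$\mathbf G_I\sim\mathcal N\big(\nabla f(\mathbf x_t)-\nabla f(\mathbf x_{t-\tau}),\,v_\tau\mathrm{Id}\big),\qquad v_\tau=\frac1{J\tau}+\frac{\alpha\Delta}{50Jd}.$$
   - Set $\mathbf x_{t+\eta}=\mathbf x_t-\eta\big(\tilde{\mathbf g}+\sum_{I\ni t}\mathbf G_I\big)+\boldsymbol\zeta_t$.

**output** $\mathbf x_{1/\alpha}$.

---

**Theorem 4.6 (Main Theorem for Tree-LMC).** *Suppose Assumptions 4.1 and 4.2 hold, $1\le D\le n$ and $\epsilon\in(0,\frac12)$. We are given a sample from $\mu_0$ and a bound $\Delta_0\ge\max\{1,\mathrm{KL}(\mu_0\|\pi)\}$. Then a hybrid sampler with coherence $D$, obtained by repeating Algorithm 1, reaches TV error $\epsilon$ at expected cost $\tilde O(n+\kappa\sqrt{nd/D})$.*

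The proof is in Appendix D. The two theorems match up to logarithms when $d$ is polylogarithmic. For $\sqrt d\le D\le n/\sqrt d$ they differ by $\tilde O(d^{1/4})$.

QSVRG-LMC has $D=\tilde O(\sqrt d\,n^{1/3})$. If $d\le n^{2/3}$, then $b=\tilde O(n^{1/3})$ in Theorem 4.5. Under that theorem's hypotheses, every hybrid sampler with this coherence therefore needs $\tilde\Omega(n+\kappa n^{1/3})$ queries.

## References

S. Ahn, A. Korattikara, M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.

A. Ambainis, A. Gilyén, M. Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803, 2026.

Anonymous. Faster sampling from Gibbs distributions with quantum variance reduction. Manuscript under review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

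Y. Bai, Y. Liu, L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. arXiv:2402.02569, 2024.

D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

C. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.

F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

S. Chewi, A. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak–Łojasiewicz constant. arXiv:2411.11415, 2024.

A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

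C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019.

T. Giurgica-Tiron, I. Kerenidis, F. Labib, A. Prakash, W. Zeng. Low depth algorithms for quantum amplitude estimation. *Quantum*, 2022.

S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.

Y. Kinoshita, T. Suzuki. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. *NeurIPS*, 2022.

Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

E. Olivucci et al. Provable quantum-classical separation for continuous Gibbs sampling. arXiv:2608.24527, 2026.

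G. Ozgul, X. Li, M. Mahdavi, C. Wang. Quantum speedups for sampling and non-convex optimization with stochastic oracles. arXiv:2504.03626, 2025.

A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. *NeurIPS*, 2023.

A. Sørensen, K. Mølmer. Entanglement and extreme spin squeezing. *Phys. Rev. Lett.*, 2001.

S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

Y. Zhang, C. Zhang, C. Fang, L. Wang, T. Li. Quantum algorithms and lower bounds for finite-sum optimization. *ICML*, 2024.

D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

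## A Proofs for the Counting Problem

Constants in this appendix do not depend on $\delta$ or $c_0$.

### A.1 One Quantum Call

Fix a call with $q$ queries. Represent the minibatch by $M$ cells, each with basis $|\emptyset\rangle,|1\rangle,\dots,|n\rangle$. Starting every cell in $|\mathrm{un}\rangle=n^{-1/2}\sum_i|i\rangle$ reproduces the random minibatch. A query $O_a$ applies a unitary that depends only on $(i,a_i)$ when the addressed cell holds $i$. We let it act as the identity when that cell holds $\emptyset$.

Put $|\theta\rangle=(|\emptyset\rangle-|\mathrm{un}\rangle)/\sqrt2$. The reflection $1-2|\theta\rangle\langle\theta|$ exchanges $|\emptyset\rangle$ and $|\mathrm{un}\rangle$. Conjugate every cell by it, which does not affect the algorithm's outcome. The cells now start empty, and a query becomes $\Sigma O_a\Sigma$, where $\Sigma$ reflects the addressed cell only.

Let $\psi(a)$ be the final state. Measure it completely, including the cells. For an outcome $y$, let $R(y)\subseteq[n]$ be the set of values found in the cells. We call these components *exposed*. Each query changes one cell, so $|R(y)|\le q$.

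For $I\subseteq[n]$, let $\Pi_I$ project onto the states in which no cell holds an element of $I$. Let $\psi_I(a)$ be the vector obtained by inserting $\Pi_I$ after every operation. It has norm at most $1$ and does not depend on the signs indexed by $I$. For $i\ne i'$ define

$$e_i=\Pi_i\psi-\psi_i,\qquad e_{ii'}=\Pi_{ii'}(\psi-\psi_i-\psi_{i'}+\psi_{ii'}).$$

**Lemma A.1.** *For every $a$,*
$$\sum_i\|e_i\|^2\le\frac{8q^2}n,\qquad\sum_{i\ne i'}\|e_{ii'}\|^2\le\frac{64q^4}{n^2}.$$

*Proof.* Follow these vectors through the circuit. They start at zero. The algorithm's gates and $O_a$ commute with every $\Pi_I$, so they preserve the norms. It remains to treat the $2q$ reflections.

Let $E_i=\Pi_i\Sigma(1-\Pi_i)$. This operator vanishes unless the addressed cell holds $i$, and its norm is at most $2|\langle\theta|i\rangle|=\sqrt{2/n}$. Hence $\sum_i\|E_i\varphi\|^2\le\frac2n\|\varphi\|^2$ for every vector $\varphi$.

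A reflection maps $e_i$ to $\Pi_i\Sigma e_i+E_i\psi$. After $t$ reflections, therefore, $(\sum_i\|e_i\|^2)^{1/2}\le t\sqrt{2/n}$.

Split $\psi-\psi_i-\psi_{i'}+\psi_{ii'}$ according to which of $i,i'$ occur in the cells. The part containing neither is $e_{ii'}$. The part containing only $i$ is $(1-\Pi_i)e_{i'}$, and symmetrically for $i'$. The part containing both is annihilated by $\Pi_{ii'}\Sigma$, since $\Sigma$ changes one cell. So a reflection maps $e_{ii'}$ to

$$\Pi_{ii'}\big(\Sigma e_{ii'}+E_ie_{i'}+E_{i'}e_i\big).$$

Reflection $t+1$ thus increases $(\sum_{i\ne i'}\|e_{ii'}\|^2)^{1/2}$ by at most $4t/n$. Sum over $t<2q$. ∎

**Lemma A.2.** *Write $u_y(a)=\langle y|\psi(a)\rangle$. Then*
$$\sum_{y:\,i,i'\notin R(y)}\big|u_y(a^i)u_y(a^{i'})-u_y(a)u_y(a^{ii'})\big|\le C\sum_{c}\Big(\|e_i(c)\|\,\|e_{i'}(c^{ii'})\|+\|e_{ii'}(c)\|\Big),$$
*where $c$ ranges over the four strings $a,a^i,a^{i'},a^{ii'}$.*

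*Proof.* Label these strings by their signs $(s,t)$ at $(i,i')$. Put $x_s=\Pi_{ii'}\psi_{i'}-\psi_{ii'}$ and $z_t=\Pi_{ii'}\psi_i-\psi_{ii'}$. Each depends only on the indicated sign, and

$$\Pi_{ii'}\psi(s,t)=\psi_{ii'}+x_s+z_t+e_{ii'}(s,t).$$

All these vectors have norm at most $4$. By Cauchy–Schwarz, dropping the last term changes the left side of the claim by at most $C\sum_c\|e_{ii'}(c)\|$. After it is dropped, the determinant at $y$ equals $\pm(x_+-x_-)_y(z_+-z_-)_y$. Its absolute sum over $y$ is at most $\sum_{s,t}\|x_s\|\|z_t\|$. Finally, substitute

$$x_s=\Pi_{ii'}e_i(s,-t)-e_{ii'}(s,-t),\qquad z_t=\Pi_{ii'}e_{i'}(-s,t)-e_{ii'}(-s,t).$$

The two strings in this substitution differ at both $i$ and $i'$, as the claim requires. ∎

### A.2 Adaptive Calls

Fix the algorithm's random seed. From now on $y$ denotes the whole transcript: first $Z$, then the outcomes of all calls, including the measured cells. Sums over $y$ include an integral over $Z$. A classical call to component $i$ exposes $i$. Let $R(y)$ be the set of all exposed components, so $|R(y)|\le Q$.

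Let $P_a(y)$ be the density of the transcript given $a$, and put $\chi_a=\sqrt{P_a}$. Define

$$\mu_i=1-\mathbb E_a\sum_{y:\,i\notin R(y)}\min\{P_a(y),P_{a^i}(y)\},\qquad \Xi_j(a,y)=\sum_{i\in I_j\setminus R(y)}a_i\,\chi_{a^i}(y),$$

and write $\|\Xi_j\|^2=\mathbb E_a\sum_y\Xi_j^2$.

**Lemma A.3.** *For $w\ge1$,*
$$\sum_i\mu_i\le C\Big(Q+\frac nw\Big),\qquad\sum_j\|\Xi_j\|^2\le C\Big(n+\frac{n^2}{pw^2}+\frac{QD}{\sqrt p}\Big).$$

*Proof.* Let $A$ and $B$ be measures on transcripts generated by sub-probability kernels $A_k$ and $B_k$. Write $A_{<k}$ and $B_{<k}$ for the products of the earlier kernels. Then

$$\|A-B\|_1\le\sum_k\sum_{y_{<k}}\min\{A_{<k},B_{<k}\}\,\big\|A_k(\cdot|y_{<k})-B_k(\cdot|y_{<k})\big\|_1. \tag{3}$$

This follows by induction from $|xs-x's'|\le x'|s-s'|+(x-x')s$ for $x\ge x'\ge0$ and $s\ge0$.

For the first claim, apply (3) to $P_a$ and $P_{a^i}$, both restricted to $i\notin R$. The observation $Z$ contributes at most $C/w$. Classical calls contribute nothing. For a quantum call, the kernels differ by at most $2\|e_i(a)\|+2\|e_i(a^i)\|$. Bound the minimum in (3) by the weight of $a$ in the first term and by the weight of $a^i$ in the second. Lemma A.1 gives $\sum_i\|e_i\|\le\sqrt8\,q$. The claim follows because $\sum q\le Q$ and $\sum_i\Pr(i\in R)\le Q$.

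For the second claim, expand the squares. The diagonal terms contribute at most $n$. For distinct $i,i'$ in one group, put $A=\chi_{a^i}\chi_{a^{i'}}$ and $B=\chi_a\chi_{a^{ii'}}$, both restricted to $i,i'\notin R$. Replacing $a$ by $a^i$ exchanges $A$ and $B$ and negates $a_ia_{i'}$. Hence the corresponding term is at most $\frac12\mathbb E_a\|A-B\|_1$.

The kernels of $A$ and $B$ are sub-probability kernels by Cauchy–Schwarz, so (3) applies. Let $\vartheta\propto(1-t^2)_+^2$ be the square root of the density of $\nu_j$. It has compact support and a Lipschitz derivative. So $Z$ contributes

$$\int\big|\vartheta(t)^2-\vartheta(t-2/w)\vartheta(t+2/w)\big|\,dt\le C/w^2 .$$

There are at most $n^2/p$ pairs, which gives the middle term of the claim. Classical calls again contribute nothing.

For a quantum call use Lemma A.2. For each of the four strings $c$, the minimum in (3) is at most $\chi_c\chi_{c^{ii'}}$, evaluated on the preceding transcript. After averaging over $a$, the call contributes at most

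$$C\,\mathbb E_a\sum_{y_{<k}}\chi_a\chi_{a^{ii'}}\Big(\|e_i(a)\|\,\|e_{i'}(a^{ii'})\|+\|e_{ii'}(a)\|\Big).$$

Put $\zeta=q^2\sqrt p/n^2$, which is determined by $y_{<k}$. Apply the AM–GM inequality to both products, and rename $a^{ii'}$ as $a$ in the terms weighted by $P_{a^{ii'}}$. The contribution is at most

$$C\,\mathbb E_a\sum_{y_{<k}}P_a\Big(\|e_i(a)\|^2+\|e_{i'}(a)\|^2+\|e_{ii'}(a)\|^2/\zeta+\zeta\Big).$$

By Lemma A.1, summing the bracket over pairs in a common group gives at most

$$\frac{16q^2}p+\frac{64q^4}{n^2\zeta}+\frac{n^2\zeta}p\le\frac{81q^2}{\sqrt p}.$$

Finally, $\sum q^2\le QD$ along every transcript. ∎

### A.3 Proof of Lemma 4.3

Let $\mathcal S$ be a set of at most $M_0$ possible values of $S_j$. It may depend on $y$ and on the signs outside $I_j$. Put

$$G(s)=|\{s'\in\mathcal S:s'<s\}|+|\{s'\in\mathcal S:s'\le s\}|.$$

Then $0\le G\le2M_0$. For consecutive possible values, $G(s+2)-G(s)=\mathbf 1_{\mathcal S}(s)+\mathbf 1_{\mathcal S}(s+2)$. Pairing $a$ with $a^i$ gives

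$$\mathbb E_a\sum_yG(S_j)\,\chi_a\,\Xi_j=\sum_{i\in I_j}\mathbb E_a\sum_{y:\,i\notin R}\mathbf 1_{\mathcal S}(S_j)\,\chi_a\chi_{a^i}\ge\sum_{i\in I_j}\big(\Pr(S_j\in\mathcal S)-\mu_i\big).$$

By Cauchy–Schwarz,

$$\Pr(S_j\in\mathcal S)\le\frac1r\sum_{i\in I_j}\mu_i+\frac{2M_0\|\Xi_j\|}r. \tag{4}$$

Take $1/\delta$ to be an integer and $c_0\le\delta/2$. The bin $B_j=\lfloor\nu_j/\delta\rfloor$ takes $2/\delta$ values. Given $Z$, each bin corresponds to at most $w\delta$ values of $S_j$. Call a bin *heavy* if its conditional probability, given $y$ and the signs outside $I_j$, exceeds $\delta^{0.9}$. The heavy bins correspond to at most $w\delta^{0.1}$ values of $S_j$.

The hypotheses and Lemma A.3 give $\frac1p\sum_j\|\Xi_j\|\le Cr/w$ and $\frac1{pr}\sum_i\mu_i\le Cc_0$. By (4), the probability that $B_j$ is heavy, averaged over $j$, is at most $Cc_0+C\delta^{0.1}$. This is at most $0.1$ for small $\delta$ and $c_0$.

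The other bins are determined by $Z$ and the signs outside $I_j$. Thus the Shannon entropy of $B=(B_1,\dots,B_p)$ satisfies

$$\mathsf H(B\mid y)\ge\sum_j\mathsf H(B_j\mid y,a_{[n]\setminus I_j})\ge0.81\,p\log(1/\delta).$$

If $\|\mathbf u-\mathbf v\|\le\delta$, then the cube $B+[0,1)^p$ lies in a ball of radius $2\sqrt p$ determined by $\mathbf v$. This ball has volume at most $9^p$. On success, $B$ therefore lies in a set of size at most $18^p$ determined by $y$. If $P_*$ is the success probability, Fano's inequality gives

$$\mathsf H(B\mid y)\le\log2+p\log18+(1-P_*)\,p\log(2/\delta).$$

For small enough $\delta$, the two entropy bounds force $P_*\le1/2$. ∎

## B Proofs for the Chain Potential

The constant $\delta$ is now fixed, and $C$ may depend on it.

### B.1 Construction

Number the nodes of a complete binary tree of height $H$ as $1,\dots,K$ in post-order. Write $|v|$ for the height of $v$. Let $A=C_0H^4$, where $C_0$ is a large constant, and put $\tau_v=A2^{|v|}$ and $s_v=\sqrt{\tau_v}$.

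The variables are a clock $t\in\mathbb R$ and $2(H+1)$ registers $\mathbf x_\rho\in\mathbb R^p$, one for each pair (height, left or right). Node $v$ uses the register $\rho(v)$ of its height and side; the root counts as a left node. Write $s_\rho$ for the scale of register $\rho$, and put $\mathbf y_v=\mathbf x_{\rho(v)}/s_v$.

Give the nodes consecutive clock windows $[t_v,t_v+3\tau_v]$, starting at $t_1=0$ and ending at $T=3A(H+1)2^H$. Let $o_v$ be the start of the first window in the subtree of $v$. That subtree occupies a clock interval of length $3(|v|+1)\tau_v$.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\int_0^1\sigma=\frac12$. Let $W''=\sigma$, with $W=0$ on $(-\infty,0]$. Then $W'(z)=z-\frac12$ for $z\ge1$. Define the *lock* and the *hint function* of $v$ by

$$\phi_v=\big(1-\|\mathbf y_v-\mathbf u_v\|^2/\delta^2\big)_+^3,\qquad h_v=\sigma(4-\|\mathbf y_v\|)\big(16+2\langle\boldsymbol\xi_v,\mathbf y_v\rangle-\|\mathbf y_v\|^2\big).$$

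For a set $\mathcal L$ of nodes, put

$$G_{\mathcal L}=\prod_{k\in\mathcal L}\phi_k,\qquad P_{\mathcal L}=\sum_{k\in\mathcal L}2(t-o_k)(1-\phi_k)\prod_{k'\in\mathcal L,\,k'<k}\phi_{k'}.$$

When all locks are $0$ or $1$, the penalty $P_{\mathcal L}$ is twice the time since the subtree of the first missing key began. Note that $\partial_tP_{\mathcal L}=2(1-G_{\mathcal L})$.

For a node $v$, let $\mathcal C$ be its set of children. Let $\mathcal A$ consist of the left siblings of $v$ and of its ancestors. The nodes in $\mathcal A\cup\mathcal C\cup\{v\}$ use distinct registers, and we call them *active*. On the window of $v$, put

$$\theta=(t-t_v)/\tau_v,\qquad\sigma_v=\sigma(\theta-1),\qquad\lambda_v=\sigma(\theta)-\sigma(\theta-2),$$

and define $\Phi=P_{\mathcal A}+G_{\mathcal A}\Psi$, where

$$\Psi=(1-\sigma_v)P_{\mathcal C}+\sigma_vP_{\{v\}}-\lambda_vs_v\Big(G_{\mathcal C}\,h_v+\phi_v\sum_{c\in\mathcal C}h_c\Big).$$

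The window starts with $\Phi=P_{\mathcal A\cup\mathcal C}$ and ends with $\Phi=P_{\mathcal A\cup\{v\}}$. The latter set is the starting set of the next window.

For $t\le0$ put $\Phi=0$. For $t\ge T$ put $\Phi=2\zeta(t)(1-\phi_K)$, where $\zeta(T)=T$ and $\zeta'(t)=1-\sigma(t-T-2)$. Then $\Phi$ is $C^2$. The unscaled potential is

$$F=-t+W(-t)+W(t-T)+\Phi+\sum_\rho\Big(W(\|\mathbf x_\rho\|-2s_\rho)+\frac{\|\mathbf x_\rho\|^2}{2T}\Big).$$

**Smoothness.** $F$ is affine in $\boldsymbol\xi$. Every active node $k$ satisfies $0\le t-o_k\le CH\tau_k$. Thus $\Phi$ is a sum of $O(H)$ terms, each a coefficient depending on $t$ times a product of $O(H)$ factors.

Consider one term, and let $s$ be the smallest scale among its factors. The coefficient is $O(Hs^2)$, and its first two derivatives are $O(H)$. At most one factor is a hint function, and the others lie in $[0,1]$. For $j\le2$, the $j$th derivative of a factor is $O(s^{-j})$, or $O(ms^{-j})$ for a hint function. Hence $\|\nabla^2F\|\le CH^4m$.

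**Chain property.** Every occurrence of $h_v$ with $v>1$ is multiplied either by $\phi_{v-1}$ or by the lock of the parent of $v$. Setting $\phi_k,\dots,\phi_K$ to zero therefore removes all dependence on $\mathbf u_k,\dots,\mathbf u_K$ and on $\boldsymbol\xi_{k+1},\dots,\boldsymbol\xi_K$. Where a lock vanishes, so does its gradient. So this operation preserves the value and gradient wherever these locks vanish.

### B.2 The Polyak–Łojasiewicz Inequality

For the rest of this appendix, $\boldsymbol\xi=\mathbf u$. Define the convex set
$$U=\{T+1\le t\le T+2,\ \|\mathbf y_K-\mathbf u_K\|\le\delta/4\}.$$

**Lemma B.1.** *If $\|\nabla F\|\le A^{-1/2}$ at a point, then that point lies in $U$.*

*Proof.* Put $\gamma=2A^{-1/2}$. A large $C_0$ makes $H^2\gamma$ and $H\sqrt\gamma$ as small as we need.

If $\|\mathbf x_\rho\|>3s_\rho$, the locks in register $\rho$ vanish and $\|\nabla_\rho\Phi\|\le C$. The term $W(\|\mathbf x_\rho\|-2s_\rho)$ then gives

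$$\|\nabla_\rho F\|\ge\|\mathbf x_\rho\|/4. \tag{5}$$

So we may assume that all $\|\mathbf y_k\|\le3$. There $h_k\ge0$ and $\nabla_{\mathbf y}h_k=-2(\mathbf y_k-\mathbf u_k)$.

Suppose $t$ lies in the window of $v$. Define $\mathcal L$ to be $\mathcal A\cup\mathcal C$ in the first third of the window, $\mathcal A$ in the middle third, and $\mathcal A\cup\{v\}$ in the last third.

View $\Phi$ as a function of the numbers $\phi_k$ and $h_k$. Raising a lock moves weight from the penalty $2(t-o_k)$ to smaller penalties, and the hint terms enter with a negative sign. So $\Phi$ is nonincreasing in each of these numbers. For $k\in\mathcal L$, the penalties that receive the weight are smaller by at least $4\tau_k$. Hence

$$-\frac{\partial\Phi}{\partial\phi_k}\ge4\tau_k\prod_{k'\in\mathcal L,\,k'<k}\phi_{k'}\qquad(k\in\mathcal L). \tag{6}$$

In the register of an active node $k$, the lock and the hint function both contribute nonnegative multiples of $\mathbf y_k-\mathbf u_k$ to $\nabla F$. The $W$ term contributes a nonnegative multiple of $\mathbf y_k$, and only when $\|\mathbf y_k\|\ge2$. Its inner product with $\mathbf y_k-\mathbf u_k$ is then nonnegative. The quadratic term has gradient at most $A^{-1/2}$. Thus the lock and hint contributions each have norm at most $\gamma$. Since $\|\nabla_{\mathbf y}\phi_k\|\ge\phi_k(1-\phi_k)$, we obtain

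$$\Big|\frac{\partial\Phi}{\partial\phi_k}\Big|\,\phi_k(1-\phi_k)\le\gamma s_k,\qquad 2\Big|\frac{\partial\Phi}{\partial h_k}\Big|\,\|\mathbf y_k-\mathbf u_k\|\le\gamma s_k. \tag{7}$$

By (6) and (7),
$$G_{\mathcal L}(1-G_{\mathcal L})\le\sum_{k\in\mathcal L}G_{\mathcal L}(1-\phi_k)\le CH\gamma.$$
So $G_{\mathcal L}$ is within $CH\gamma$ of $0$ or $1$.

*First or last third.* Here $\partial_tF=1-2G_{\mathcal L}+O(\gamma)$. Its absolute value exceeds $\frac12$, a contradiction.

*Middle third.* Here $\lambda_v=1$ and $\partial_tF=1-2G_{\mathcal A}+G_{\mathcal A}\partial_t\Psi$, with

$$\partial_t\Psi=2(1-\sigma_v)(1-G_{\mathcal C})+2\sigma_v(1-\phi_v)+(\partial_t\sigma_v)(P_{\{v\}}-P_{\mathcal C})=O(H).$$

If $G_{\mathcal A}$ is near $0$, then $\partial_tF\ge\frac12$. Otherwise $\partial_tF=-1+\partial_t\Psi+O(H^2\gamma)$, and (7) gives

$$G_{\mathcal C}\|\mathbf y_v-\mathbf u_v\|\le\gamma,\qquad\phi_v\|\mathbf y_c-\mathbf u_c\|\le\gamma\quad(c\in\mathcal C).$$

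We have $1-\phi_k\le C\|\mathbf y_k-\mathbf u_k\|^2$. So $G_{\mathcal C}\ge\sqrt\gamma$ forces $\phi_v\ge1-C\gamma$, and $\phi_v\ge\sqrt\gamma$ forces every $\phi_c\ge1-C\gamma$. Two cases remain.

- The locks of $v$ and its children are all at least $1-C\gamma$. Then $\partial_t\Psi=O(H\gamma)$.
- Both $G_{\mathcal C}$ and $\phi_v$ are below $\sqrt\gamma$. Since $P_{\mathcal C}\le2(t-o_v)$, we get $\partial_t\Psi\ge2-CH\sqrt\gamma$.

In both cases $|\partial_tF|\ge\frac12$, a contradiction.

*Outside the windows.* For $t\le0$ we have $\partial_tF\le-1$. For $t\ge T$, the argument for (7) shows that $\phi_K$ is within $2\gamma$ of $0$ or $1$, and

$$\partial_tF=-1+W'(t-T)+2\zeta'(t)(1-\phi_K).$$

This is at least $\frac12$ if $t\ge T+2$ or if $\phi_K$ is near $0$. It is at most $-\frac14$ if $t\le T+1$ and $\phi_K$ is near $1$. The remaining points lie in $U$. ∎

**Lemma B.2.** *On $U$ we have $\nabla^2F\succeq I/T$. The function $F$ has a unique minimizer, and $F-\min F\le\Gamma\|\nabla F\|^2$ with $\Gamma=CAT\le CH^9K$.*

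*Proof.* On $U$, the Hessian of $1-\phi_K$ in $\mathbf y_K$ is at least $3I/\delta^2$. Since $T\ge s_K^2$, the Hessian of $F$ in the root register is at least $I$. Also $\partial_t^2F=1$, and the mixed derivative is at most $C/s_K\le\frac12$. The other registers decouple and have Hessian at least $I/T$.

$F$ is coercive, and by Lemma B.1 its critical points lie in the convex set $U$. So the minimizer is unique, and the PL inequality on $U$ follows from strong convexity.

Everywhere, $|\Phi|\le CT$ and $\min F\ge-CT$. By (5), $\sum_\rho\|\mathbf x_\rho\|^2\le CT+16\|\nabla F\|^2$. The distance of $t$ from $[0,T+2]$ is at most $|\partial_tF|$. Hence $F-\min F\le C(T+\|\nabla F\|^2)$. Outside $U$ we have $A\|\nabla F\|^2\ge1$, which finishes the proof. ∎

### B.3 Proof of Lemma 4.4

Let $\ell=CH^4\ge1$ bound $\|\nabla^2F\|$, and put $\varrho=A^{-1/2}/(2\ell)$. By Lemma B.1, the ball of radius $2\varrho$ about the minimizer lies in $U$. Set

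$$\beta=40\Gamma^2\ell d/\varrho^2,\qquad V(\mathbf z)=\beta F(\mathbf z/\sqrt\beta),\qquad Y_k\mathbf z=\mathbf y_k(\mathbf z/\sqrt\beta).$$

This scaling preserves the Hessian bounds, the PL inequality and the chain property. Also $\|\nabla V(0)\|=\sqrt\beta$. We fill any unused dimensions with independent standard Gaussians, which preserves the claims by tensorization. It remains to prove the mass and log-Sobolev bounds before this padding.

Translate $V$ so that its minimum is $V(0)=0$, and let $\pi=e^{-V}/\mathcal Z$. Along the gradient flow, $\sqrt V$ decreases by at least $1/(2\sqrt\Gamma)$ per unit length. So $V\ge\|\mathbf z\|^2/(4\Gamma)$, and $\log\mathcal Z\le7\Gamma d$.

Let $B$ and $B'$ be the centered balls of radii $R=\sqrt\beta\varrho$ and $2R$. Outside $B$ we have $\|\nabla V\|^2\ge R^2/(4\Gamma^2)=10\ell d$. Since $\mathbb E_\pi\|\nabla V\|^2=\mathbb E_\pi\operatorname{tr}\nabla^2V\le\ell d$, we get $\pi(B)\ge0.9$. Every point of $B$ touches key $K$.

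Write $\mathcal E(g)=\int\|\nabla g\|^2d\pi$. Suppose $h$ vanishes on $B$, and put $k=h\sqrt\pi$. Integration by parts gives

$$\mathcal E(h)=\int\Big[\|\nabla k\|^2+\big(\tfrac14\|\nabla V\|^2-\tfrac12\operatorname{tr}\nabla^2V\big)k^2\Big]\ge\int\Big[\|\nabla k\|^2+\tfrac15\|\nabla V\|^2k^2\Big].$$

In particular $\int h^2d\pi\le\mathcal E(h)$. Outside $B$ we also have $V+\log\mathcal Z\le2\Gamma\|\nabla V\|^2$. Normalize $\int k^2=1$. The Euclidean log-Sobolev inequality yields

$$\mathrm{Ent}_\pi(h^2)=\int k^2\log k^2+\int(V+\log\mathcal Z)k^2\le10\Gamma\,\mathcal E(h).$$

Now let $g$ be smooth and constant outside a compact set. By Rothaus's inequality, it suffices to bound $\mathrm{Ent}_\pi(g^2)+2\int g^2d\pi$ when $\int_{B'}g\,d\pi=0$. Bakry–Émery on $B'$ then gives $\int_{B'}g^2d\pi\le\Gamma\mathcal E(g)$.

Let $h$ be $g$ times a $1/R$-Lipschitz cutoff that is $0$ on $B$ and $1$ outside $B'$. Since $R^2\ge\Gamma$, we have $\mathcal E(h)\le4\mathcal E(g)$. Also $g^2\le g^2\mathbf 1_{B'}+h^2$, so $\int g^2d\pi\le C\Gamma\mathcal E(g)$.

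Let $\pi'$ be $\pi$ conditioned on $B'$. If $\int e^\varphi d\pi\le1$, then $\int e^{\varphi_+}d\pi\le2$ and $\int e^{\varphi_+}d\pi'\le3$. The variational formula for entropy gives

$$\int g^2\varphi\,d\pi\le\pi(B')\Big(\mathrm{Ent}_{\pi'}(g^2)+\log3\int g^2d\pi'\Big)+\mathrm{Ent}_\pi(h^2)+\log2\int h^2d\pi\le C\Gamma\,\mathcal E(g).$$

Taking the supremum over $\varphi$ proves the log-Sobolev inequality with constant $1/(C\Gamma)$. ∎

## C Proof of the Main Lower Bound

Let $Q$ be the worst-case expected cost of the sampler. By Markov's inequality, its cost exceeds $10Q$ with probability at most $0.1$.

**The term $n$.** Take $f_i=\frac L2\|\mathbf x\|^2-10n\sqrt L\,a_ix_1$. A sample from $\pi$ determines $\sum_ia_i$ with probability above $0.99$. The sampler, stopped at cost $10Q$, therefore computes the parity of $a$ with probability above $0.6$. Each of its queries can be simulated with two queries to $a$. Parity needs $n/2$ quantum queries (Beals et al., 2001), so $Q\ge n/40$.

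**Parameters.** For a large constant $C_1$ and a larger constant $C_2$, put

$$p=\max\Big\{\lceil C_1\Lambda\rceil,\Big\lfloor\frac{\min\{d,n/b\}}{C_1\Lambda}\Big\rfloor\Big\},\qquad w=\max\Big\{\frac1{c_0},\sqrt{\frac n{pb}}\Big\},\qquad Q_0=\frac n{C_2\Lambda^2}.$$

Since $n\ge C\Lambda^2$, we have $w\le\sqrt{n/p}$. Since $p\le C\Lambda n/b$, we have $w^2\le C\Lambda n/(pb)$. The definition of $b$ gives
$$D\le b\sqrt{\min\{d,n/b\}}\le Cb\sqrt{\Lambda p}.$$
Hence $Dw^2\sqrt p\le C\Lambda^{3/2}n$, and Lemma 4.3 applies with budget $Q_0$.

Put $m=3\sqrt{nb}$. Lemma 4.4 bounds the condition number by $CH^{13}mK$. Choose the largest $H\ge3$ for which this bound is at most $\kappa$. If there is none, then $\kappa\sqrt{n/b}\le Cn$ and we are done. Otherwise $K\ge\kappa/(C\Lambda^{13}m)$, and $d\ge C\Lambda^2$ ensures $d\ge1+2(H+1)p$.

**The instance.** For each $k\le K$, draw an independent copy $(a_k,Z_k,\mathbf u_k)$ of the counting problem. With $\mathbf e_j$ the $j$th unit vector, set

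$$\boldsymbol\xi_k^{(i)}=\frac n{w\sqrt p}\Big(\frac{Z_{k,j}}r-a_{k,i}\Big)\mathbf e_j\qquad(i\in I_j).$$

Set $\boldsymbol\xi_k^{(i)}=0$ if $i$ belongs to no group. Then $\|\boldsymbol\xi_k^{(i)}\|\le m$ and $\frac1n\sum_i\boldsymbol\xi_k^{(i)}=\mathbf u_k$.

Let $f_i=V(\cdot;\mathbf u,\boldsymbol\xi^{(i)})$, so that $f=V(\cdot;\mathbf u,\mathbf u)$. After a fixed rescaling of space, Assumptions 4.1 and 4.2 hold with the given $L$ and $\alpha$. The log-Sobolev inequality gives
$$\mathrm{KL}(\mathcal N(0,I/L)\|\pi)\le(3Ld+2\|\nabla f(0)\|^2)/\alpha\le(nd\kappa)^C.$$
So, with probability at least $0.9-0.25-0.1=0.55$, the sampler outputs a point touching key $K$ at cost at most $10Q$.

**A reference run.** Regard the output as a classical call that is repeated forever. The reference run has stages $1,\dots,K$. In stage $k$, each announced call is examined as follows.

- If one of its points touches key $k$, the stage ends and is called *short*. The call passes unanswered to the next stage.
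- Otherwise the call is answered using $V^{(k)}$ in place of $V$. If the cost of the stage now exceeds $Q_0$, the stage ends and is called *long*.

The points examined in stage $k$ are independent of the keys after $k$. There are at most $Q_0+D\le2n$ of them. The density of $\nu_j$ is at most $1.24$, so a fixed point touches a fresh key with probability at most $(6\delta)^p\le4^{-p}$. Except with probability $2nK^24^{-p}\le0.01$, therefore, no point examined in any stage $k$ touches a key after $k$.

On this event, property 3 of Lemma 4.4 shows that every answer has its true law. We couple the true run and the reference run so that they agree. An output touching key $K$ at cost at most $10Q$ then implies that all $K$ stages end at total cost at most $10Q$.

Condition on the transcript at the start of stage $k$ and on the data of earlier keys. The data of key $k$ are still fresh. In this stage, component $i$ depends on them only through $Z_k$ and $a_{k,i}$. Consider the counting algorithm that simulates the stage, ignores touches, and stops just before its cost would exceed $Q_0$. It outputs $Y_k\mathbf x$ for each of the at most $2n\le2^p$ announced points. It succeeds whenever the stage is short.

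By Lemma 4.3, each stage is therefore long with conditional probability at least $\frac12$. By Azuma's inequality, at least $K/4$ stages are long, except with probability $e^{-K/8}\le0.16$. If $10Q\le KQ_0/4$, the sampler would succeed within cost $10Q$ with probability at most $0.17$. This contradicts the bound $0.55$. Hence

$$Q\ge\frac{KQ_0}{40}\ge\frac{\kappa\sqrt{n/b}}{C\Lambda^{15}},$$

which proves Theorem 4.5. ∎

## D Proofs for Tree-LMC

### D.1 Proof of Lemma 3.2

We may assume $\rho>0$. Let $\lambda=C\sqrt{\log((2+\rho)/\epsilon')}$ with $C$ large. For an integer $k$ chosen below, put

$$\mathbf X_i=\frac{\nabla f_i(\mathbf x)-\nabla f_i(\mathbf x')}{\sqrt{vk}},\qquad B=\frac{\lambda\rho}{\sqrt k},$$

and let $\bar{\mathbf X}$ be the mean of the $\mathbf X_i$. The sum of $k$ independent samples from $\mathcal N(\bar{\mathbf X},I)$, multiplied by $\sqrt{v/k}$, has the required law.

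Let $\theta_i(\mathbf z)$ be $\langle\mathbf z,\mathbf X_i\rangle$ clipped to $[-B,B]$, and let $\bar\theta$ be the mean of the $\theta_i$. Under a centered Gaussian with covariance at most $I$, clipping changes each function by at most $2\rho e^{-\lambda^2/4}$ in $L^2$.

*Case $\rho\le1$ or $D<\lambda^3$.* Take $k=\lceil\lambda^2\rho^2\rceil$, so $B\le1$. Draw $\mathbf z\sim\mathcal N(0,I)$ and a $\mathrm{Poisson}(2B)$ number of uniform indices. Accept $\mathbf z$ with probability $\prod(B+\theta_i(\mathbf z))/(2B)$, the product running over the drawn indices. Repeat until acceptance.

Given $\mathbf z$, the acceptance probability is $e^{\bar\theta(\mathbf z)-B}\ge e^{-2}$. By Cauchy–Schwarz, the output is within $C\rho e^{-\lambda^2/4}$ of $\mathcal N(\bar{\mathbf X},I)$ in TV. The total expected cost is $O(kB)=O(\lambda\rho+\lambda^2\rho^2)$, which is within the claim.

*Remaining case.* Take $k=\lceil(\rho\lambda^4/D)^2\rceil$, so $B\le D/\lambda^3$. Prepare the wave function proportional to $e^{-\|\mathbf z\|^2}$. Let $\theta_\iota$ and $\mathbf X_\iota$ denote minibatch means. Two queries on a uniform superposition of addresses prepare a flag with probability $\frac12+\theta_\iota(\mathbf z)/(2\lceil B\rceil)$. Applying Lemma 3.1 a total of $2\lceil B\rceil$ times gives the phase $e^{i\theta_\iota(\mathbf z)}$, up to a global phase and error $\epsilon'/(8k)$. This takes at most $C(1+B)\lambda^2\le D$ queries.

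With the exact phase $e^{i\langle\mathbf z,\mathbf X_\iota\rangle}$, a Fourier measurement would return $\mathcal N(\mathbf X_\iota,I)$. Clipping changes the state by at most $2\rho e^{-\lambda^2/4}$. Moreover $\mathbb E\|\mathbf X_\iota-\bar{\mathbf X}\|\le\rho/\sqrt M$, and $M$ is free. Rounding $\mathbf z$ to a fine finite grid, binning the outcome, and sampling uniformly within the bin add arbitrarily small error and no queries.

The total cost is $O(\lambda^3\rho)$ if $k=1$, and at most $kD\le2\lambda^8\rho^2/D$ otherwise.

In both cases $k\le1+\lambda^8\rho^2$, so the errors of the $k$ samples sum to at most $\epsilon'$. ∎

### D.2 Proof of Theorem 4.6

Take $J=\lceil\log_2(C\kappa^2d/\epsilon^2)\rceil$. Let $N$ be the least power of two that is at least $\max\{1,\kappa\sqrt{d/(nD)}\}$. Run phases with $\Delta=\Delta_0,\Delta_0/2,\dots$ as long as $\Delta>\epsilon^2/2$. We first assume that the Gaussian estimates are exact, and consider a phase that starts with divergence at most $\Delta$.

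**The noise.** There are at most $J$ interval lengths, and $\sum_{|I|=\tau}\mathbf 1_I\mathbf 1_I^\top\preceq(\tau/\eta)\mathrm{Id}$ for each. So the covariance in Step 2 is positive definite.

By the binary expansion of $t$, the means in $\tilde{\mathbf g}+\sum_{I\ni t}\mathbf G_I$ telescope to $\nabla f(\mathbf x_t)$. The errors of the $\mathbf G_I$ are independent Gaussians, independent of $\mathbf x_0$ and $\boldsymbol\zeta$. Split each error into two independent parts, according to the two terms of $v_\tau$. The first parts, multiplied by $-\eta$ and added to $\boldsymbol\zeta$, give covariance exactly $2\eta\,\mathrm{Id}$. Therefore

$$\mathbf x_{t+\eta}=\mathbf x_t-\eta\big(\nabla f(\mathbf x_t)+\mathbf r_t\big)+\sqrt2\,(\mathbf B_{t+\eta}-\mathbf B_t).$$

Here $\mathbf B$ is a Brownian motion independent of $(\mathbf x_0,\mathbf r)$, and $\mathbb E\|\mathbf r_t\|^2\le\alpha\Delta/50$.

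**Convergence.** Interpolate each step with constant drift. If the divergence at grid time $t$ is at most $\Delta$, then (1) and the choice of $J$ give, throughout the step,

$$\mathbb E\|\nabla f(\mathbf x_t)+\mathbf r_t-\nabla f(\mathbf x_s)\|^2\le\frac{\alpha\Delta}{25}+CL^2\Big(\frac{\eta^2L^2\Delta}\alpha+\eta d\Big)\le\frac{\alpha\Delta}{10}. \tag{8}$$

By (2) and induction, the divergence stays at most $\Delta$. At time $1/\alpha$ it is at most $(e^{-3/2}+\frac1{15})\Delta\le\Delta/2$. After the last phase, Pinsker's inequality gives TV error at most $\epsilon/2$.

**Displacements.** Let $\mathcal Y_\tau$ be the sum of the squared increments of the path over the $1/(\alpha\tau)$ dyadic intervals of length $\tau$. The stationary Langevin diffusion is reversible. Subtracting its forward and backward equations writes each increment as $1/\sqrt2$ times the difference of a forward and a backward Brownian increment (Lyons & Zheng, 1988). Cauchy–Schwarz then gives, for the stationary diffusion,

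$$\mathbb E\,e^{\mathcal Y_\tau/(8\tau)}\le2^{d/(2\alpha\tau)}.$$

By Girsanov's theorem and (8), our path law has divergence at most $2\Delta$ from the stationary one. The variational formula for KL gives, for our process,
$$\mathbb E\mathcal Y_\tau\le16\tau\Delta+4d/\alpha.$$

**Cost.** Let $\rho_I$ be the parameter of Lemma 3.2 for interval $I$. The two terms of $v_\tau$ control the two terms of the last bound, so

$$\mathbb E\sum_{|I|=\tau}\rho_I^2\le\frac{L^2\,\mathbb E\mathcal Y_\tau}{v_\tau}\le CJ\kappa^2d\,\alpha\tau .$$

By Cauchy–Schwarz, $\mathbb E\sum_{|I|=\tau}\rho_I\le C\kappa\sqrt{Jd}$. Summing over lengths and using $D\le n$,

$$\mathbb E\sum_I\Big(\rho_I+\frac{\rho_I^2}D\Big)\le CJ^{3/2}\kappa\sqrt d+\frac{CJ\kappa^2d}{ND}\le CJ^{3/2}\kappa\sqrt{\frac{nd}D}.$$

The full gradients cost $nN\le2n+2\kappa\sqrt{nd/D}$ per phase. There are $O(\log(\Delta_0/\epsilon))$ phases.

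**Inexact estimates.** Let $Q_*$ be the bound above on $\mathbb E\sum_I(\rho_I+\rho_I^2/D)$, summed over all phases. Abort if this running sum would exceed $4Q_*/\epsilon$. With exact estimates, this happens with probability at most $\epsilon/4$. The rule also keeps every $\rho_I$ polynomially bounded.

Choose $\epsilon'$ in Lemma 3.2 so that the errors of all its uses sum to at most $\epsilon/4$. The total TV error is then at most $\epsilon$. The expected running sum is at most $Q_*+(\epsilon/4)(4Q_*/\epsilon)=2Q_*$. By Lemma 3.2, the expected cost is $\tilde O(n+\kappa\sqrt{nd/D})$. ∎
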